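\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Laplace deconvolution with long-memory errors:\\ when can an ordered design beat the long-memory rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Laplace deconvolution over a Sobolev ball when the observation times are ordered but need not be equispaced. The errors are stationary and Gaussian, with covariance $ck^{-\alpha}+O(k^{-\kappa})$, where $0<\alpha<1$ and $\kappa>\alpha$, and with covariance eigenvalues bounded away from zero. On the equispaced design all such errors give the classical long-memory rate. We prove that no ordered design improves on this rate if $\kappa\ge(1+\alpha^2)/2$, and that this threshold is exact. Below it, for an observation interval of length $n^{o(1)}$, we find the best exponent that any such errors and any ordered design can yield. It is attained by an explicit error sequence and by designs whose mesh is $1+o(1)$ times that of the equispaced design. This exponent tends to the one for independent errors as $\kappa\downarrow\alpha$, and equals it for all $\kappa$ close to $\alpha$ when $\alpha<1/2$.

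\medskip
{\bf AMS Subject Classification: 62G05, 62G20, 62K05, 62M10}
\end{abstract}

\section{Introduction.}

Suppose that a function $f$ is to be recovered from the observations
\begin{equation}\label{model}
y_i=q(t_i)+\sigma\varepsilon_i,\qquad q(t)=(g*f)(t)=\int_0^t g(t-x)f(x)\,dx,\qquad i=1,\dots,n,
\end{equation}
where $g$ and $\sigma>0$ are known. We call any deterministic $\bt=(t_1,\dots,t_n)$ with $0\le t_1\le\dots\le t_n\le T_n$ an \emph{ordered design}. It is \emph{equispaced} if $t_i=iT_n/n$, and \emph{$\mu$-regular} if
\begin{equation}\label{mesh}
\max_{0\le i\le n}(t_{i+1}-t_i)\le \mu T_n/n,\qquad\text{where } t_0=0,\ t_{n+1}=T_n .
\end{equation}
The errors form a centered stationary Gaussian sequence with covariance function $\gamma$, and $\Sigma_n$ is the covariance matrix of $(\varepsilon_1,\dots,\varepsilon_n)$. We impose two conditions on them.

\medskip\noindent
{\bf Assumption B.1.} For some $0<\alpha<1$, $\kappa>\alpha$ and $c_\gamma>0$,
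\[
\gamma(k)=c_\gamma k^{-\alpha}+O(k^{-\kappa}),\qquad k\to\infty .
\]
{\bf Assumption B.2.} There is $c_1>0$ such that $\lambda_{\min}(\Sigma_n)\ge c_1$ for all $n$.

\medskip
Long-memory fractional Gaussian noise and fractional ARIMA$(0,d,0)$ satisfy both, with $\kappa=1+\alpha$.

Let $m$ be the smoothness of $f$, let $r$ be the degree of ill-posedness, and put $s=m+r$. For independent errors and regular designs, Abramovich et al.~(2013) obtained the minimax rate $(T_n^2/n)^{2m/(2s+1)}$. Benhaddou~(2017) sought a counterpart that covers all regular designs and is not tied to a particular long-memory model. He obtained $(T_n^2/n^\alpha)^{2m/(2s+1)}$ under the assumption that \emph{all} eigenvalues of $\Sigma_n$ have order $n^{1-\alpha}$. Under B.1 the largest eigenvalue has this order, but $\lambda_{\min}(\Sigma_n)\le\gamma(0)$ for every stationary sequence. His lower bound therefore does not apply to stationary long-memory errors, and it is natural to ask which lower bound does.

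The literature suggests a candidate. On the equispaced design over a fixed interval, long memory leads to the rate $n^{-2m\alpha/(2s+\alpha)}$. See Hall and Hart~(1990) for regression, Feng and Beran~(2013) for derivatives, Wang~(1997) and Wishart~(2013) for inverse problems with fractional noise, and Schmidt-Hieber~(2014) for the passage between discrete and continuous observations. Random designs can remove much of this loss (Efromovich~(1999), Yang~(2001)), but they visit the points out of order, which is impossible when $t$ is time. Dette et al.~(2009) optimize designs under long memory in parametric regression. One might thus expect the long-memory rate to hold for every ordered design. We know of no earlier result that settles this.

We show that the answer depends on the remainder term in B.1, and that the critical exponent is
\[
\kappa^*=\frac{1+\alpha^2}{2}.
\]
If $\kappa\ge\kappa^*$, the long-memory rate is a lower bound for every ordered design. If $\alpha<\kappa<\kappa^*$ and $T_n=n^{o(1)}$, there are errors satisfying B.1 and B.2 for which designs with $\mu\to1$ beat the equispaced design by a power of $n$, and we determine the largest possible power. For example, take $m=r=1$, $\alpha=1/5$ and $\kappa=1/4$. Up to factors $n^{o(1)}$, the rate in Benhaddou~(2017) is $n^{-2/25}$ and the equispaced minimax rate is $n^{-2/21}$. Our example has rate $n^{-2/5}$, as if the errors were independent.

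The threshold can be guessed as follows. The asymptotics of a covariance do not determine the spectral density pointwise (see Gubner~(2005)). Removing the long-memory spectrum from a band of width $1/N$ at frequency $\xi$ changes $\gamma(N)$ by about $\xi^{\alpha-1}/N$, which B.1 allows if $\xi^{\alpha-1}\le N^{1-\kappa}$. A design whose spacings oscillate at frequency $\xi$ copies a bump covering $N$ observations into this band, with relative amplitude $1/(N\xi)$. The copy carries information $N/(N\xi)^2$. This can exceed the usual $N^\alpha$ exactly when $\kappa<\kappa^*$. The design borrows the idea of frequency modulation from communication engineering, and for $\kappa<1/2$ the estimator also borrows that of single-sideband reception.

Section 2 fixes the notation and the conditions on $g$ and $T_n$. The lower bounds are stated in Section 3. Section 4 constructs the errors, the design and the estimators, and Section 5 gives their rates. All proofs are in Section 6.

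\section{Preliminaries.}

We write $T=T_n$, and $\|\cdot\|$ and $\|\cdot\|_T$ for the norms of $L^2[0,\infty)$ and $L^2[0,T]$. The Sobolev spaces on $[0,\infty)$ are denoted by $W^{k,p}$, with $W^k=W^{k,2}$ and $\|f\|_{W^k}^2=\sum_{j\le k}\|f^{(j)}\|^2$. Fix integers $m,r\ge1$ and a radius $A>0$. The minimax risk of a design $\bt$ is
\[
R_n(\bt)=\inf_{\widehat f}\ \sup_{\|f\|_{W^m}\le A}\EE\|\widehat f-f\|_T^2 ,
\]
where the estimator may use the law of the errors. The following two conditions are in force throughout. The first is that of Abramovich et al.~(2013).

\medskip\noindent
{\bf Assumption B.3.} $g\in W^{r,1}\cap W^{s-1}$, $g^{(j)}(0)=0$ for $j\le r-2$, $g^{(r-1)}(0)=B_r\ne0$, and the Laplace transform $\tilde g(z)$ has no zeros with $\operatorname{Re}z\ge0$.

\medskip\noindent
{\bf Assumption B.4.} $T_n\ge1$ and $T_n^{1+\alpha}/n^\alpha\to0$.

\medskip
Positive constants $c,C$ may depend on $g,m,A,\sigma,\mu$ and the law of the errors, but not otherwise on $n$, $T$ or the design. The spectral measure $F$ is defined by $\gamma(k)=\int_{-\pi}^{\pi}e^{\ii k\omega}F(d\omega)$. For a finitely supported sequence $w$ we put $\widehat w(\omega)=\sum_k w_ke^{-\ii k\omega}$, so that $\Var\sum_k w_k\varepsilon_k=\int|\widehat w|^2dF$. The fractional ARIMA density $h_0(\omega)=|1-e^{\ii\omega}|^{\alpha-1}$ satisfies
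\begin{equation}\label{farima}
\int_{-\pi}^{\pi} e^{\ii k\omega}h_0(\omega)\,d\omega=c_\alpha k^{-\alpha}+O(k^{-1-\alpha}),\qquad c_\alpha>0
\end{equation}
(Brockwell and Davis~(1991), Section 13.2, and Stirling's formula). We also fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-2\pi,2\pi]$ and to $0$ outside $[-4\pi,4\pi]$.

The kernel $g$ enters the proofs only through the following standard facts.

\begin{lemma}\label{lem:kernel}
{\rm (a)} If $q=g*f$, then $\|q^{(r)}\|_T\le C\|f\|_T$ and $\|q^{(s)}\|\le C\|f\|_{W^m}$.

{\rm (b)} There is a linear operator $\mathcal G$ with $\|\mathcal Gv\|_T\le C\|v\|_T$ such that $f=\mathcal G\sum_{l=0}^r\binom rl q^{(l)}$ whenever $q=g*f$ and $f\in L^2[0,\infty)$.

{\rm (c)} If $q\in W^s$ and $q^{(j)}(0)=0$ for $j<s$, then the formula in {\rm (b)} defines $f$ with $g*f=q$ and $\|f\|_{W^m}\le C\|q\|_{W^s}$.
\end{lemma}

\section{Minimax lower bounds.}

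The long-memory bandwidth and rate on $[0,T]$ are
\[
\lambda_n=\left[\frac{T^{1+\alpha}}{n^\alpha}\right]^{\frac1{2s+\alpha}},\qquad \psi_n=\lambda_n^{2m}.
\]
For $\alpha<\kappa\le\kappa^*$ define
\begin{equation}\label{u}
u=u(\alpha,\kappa)=\min\left\{\frac1{2s+1},\ \frac{1+\alpha-2\kappa}{2s(1-\alpha)+\min(\alpha,\,1+\alpha-2\kappa)}\right\}.
\end{equation}
The first entry corresponds to independent errors. The second decreases strictly in $\kappa$ and equals $\alpha/(2s+\alpha)$ at $\kappa=\kappa^*$. Hence $u>\alpha/(2s+\alpha)$ for $\kappa<\kappa^*$. We shall use \eqref{u} through the inequality
\begin{equation}\label{balance}
(1-\alpha)(2su+1-u)\le 2(1-\kappa)(1-u)+(1-2\kappa)_+\,u ,
\end{equation}
which is an equality when $u$ equals the second entry.

The main lower bound needs no condition on the mesh.

\begin{theorem}\label{th:lower}
Let Assumptions B.1--B.4 hold. For all large $n$ and every ordered design $\bt$:

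{\rm (i)} if $\kappa\ge\kappa^*$, then $R_n(\bt)\ge c\,\psi_n$;

{\rm (ii)} if $\alpha<\kappa<\kappa^*$ and $\kappa\neq1/2$, then $R_n(\bt)\ge c\,n^{-2mu}$. If $\alpha<\kappa=1/2$, the same holds with an additional factor $(\log n)^{-2}$.
\end{theorem}

On the equispaced design the remainder in B.1 plays no role. The next statement carries the rate of Hall and Hart~(1990) over to model \eqref{model}. We need it to show that the gain in our example comes from the design.

\begin{theorem}\label{th:equi}
Let Assumptions B.1--B.4 hold, with any $\kappa>\alpha$. For the equispaced design and all large $n$, $R_n(\bt)\ge c\,\psi_n$.
\end{theorem}

\section{Estimation Algorithm.}

Given estimators of $q,q',\dots,q^{(r)}$ on $[0,T]$, we follow the plug-in approach of Abramovich et al.~(2013) and set
\begin{equation}\label{plug}
\widehat f=\mathcal G\sum_{l=0}^r\binom rl\widehat{q^{(l)}} .
\end{equation}
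The derivatives are obtained from local averages by polynomial interpolation.

\begin{lemma}\label{lem:interp}
Let $1\le k\le s$, $M\ge4s$ and $\lambda=T/M$. For $1\le j\le M-2$ let $\pi_j$ be a probability measure on $[(j-1)\lambda,(j+2)\lambda]$. There is a linear map $\mathcal P_k$ from $\RR^{M-2}$ to functions that are polynomial on each cell $[j\lambda,(j+1)\lambda)$, $0\le j<M$, such that
\[
\|(\mathcal P_kz-v)^{(l)}\|_T^2\le C\lambda^{-2l}\Big[\lambda^{2k}\|v^{(k)}\|_T^2+\lambda\sum_j\Big(z_j-\int v\,d\pi_j\Big)^2\Big]
\]
for all $z$, all $v\in W^k$ and $0\le l<k$. Derivatives are taken cell by cell.
\end{lemma}

\noindent\underline{\bf An arbitrary regular design.} Take $M=\lceil T/\lambda_n\rceil$. Let $\pi_j$ be the empirical distribution of the design points in cell $j$, and let $z_j$ be the mean of the corresponding $y_i$. Use \eqref{plug} with
\begin{equation}\label{est1}
\widehat{q^{(l)}}=(\mathcal P_sz)^{(l)},\qquad 0\le l\le r .
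\end{equation}

In the rest of this section $\alpha<\kappa<\kappa^*$.

\medskip
\noindent\underline{\bf The errors.} Put $\zeta=(2su+1-u)/2$. Then $\zeta\le1-u$, because $u\le1/(2s+1)$. To each integer $\ell\ge\ell_0$, with $\ell_0$ large, attach the numbers
\begin{equation}\label{param}
\begin{gathered}
P=2^\ell,\qquad \xi=2\pi/P,\qquad \nu=P^{1/\zeta},\qquad K=\lceil\log_2\nu\rceil,\qquad D=\lceil\nu^u\rceil,\\
N_0=8KP\lceil\nu^{1-u}/P\rceil\asymp K\nu^{1-u},\qquad N=KN_0 .
\end{gathered}
\end{equation}
We suppress their dependence on $\ell$. The function $\chi_\ell(\omega)=\chi(N_0(\omega-\xi))$ is supported in $[3\xi/4,5\xi/4]$, and these intervals are disjoint for different $\ell$.

Let $\Phi$ be the odd $2\pi$-periodic function equal to $Dx(\pi-|x|)$ on $[-\pi,\pi]$. Fix a smooth $2\pi$-periodic function $\Theta\ge0$ with mean value $1$ that vanishes outside $(\pi/4,3\pi/4)+2\pi\ZZ$. Put
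\[
\Theta_\ell(\omega)=0\quad\text{if }\kappa\ge1/2,\qquad \Theta_\ell(\omega)=\Theta(\Phi(N\omega))\quad\text{if }\kappa<1/2 .
\]
The errors are the stationary Gaussian sequence with the even spectral density
\begin{equation}\label{density}
h(\omega)=1+h_0(\omega)\Big[1-\sum_{\ell\ge\ell_0}\chi_\ell(\omega)\big(1-\Theta_\ell(\omega)\big)\Big],\qquad 0<\omega\le\pi .
\end{equation}
The bracket is nonnegative and bounded, and $h$ does not depend on $n$. For $\kappa\ge1/2$ we have cut a narrow gap in the long-memory spectrum at each dyadic frequency. For $\kappa<1/2$ each gap is replaced by an irregular comb of gaps. The quadratic phase is a classical device for spreading Fourier coefficients over many lags; see Zygmund~(1959), Chapter V.

\medskip
\noindent\underline{\bf The design.} Given a large $n$, take the largest $\ell$ with $K^4\nu\le n$, so that $n\asymp K^4\nu$ and $K\asymp\log n$. Put $M_0=0$ if $\kappa\ge1/2$ and $M_0=26KD$ otherwise, and let
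\[
M=\lfloor n/N\rfloor-2M_0,\qquad \lambda=T/M,\qquad \Delta=\lambda/N,\qquad \delta=\Delta/(K\xi).
\]
Relabel observation $i$ by $k=i-1-M_0N$, and denote its time and value by $t(k)$ and $y(k)$. The design is
\begin{equation}\label{design}
t(k)=k\Delta+\delta\sin(k\xi)\quad\text{for }0\le k\le MN,
\end{equation}
with $t(k)=0$ for $k<0$ and $t(k)=T$ for $k>MN$. The spacings in \eqref{design} lie between $(1-1/K)\Delta$ and $(1+1/K)\Delta$. Moreover $(2M_0+1)N=O(K^3\nu)=O(n/K)$. Hence the design is ordered and $\mu_n$-regular with $\mu_n=1+O(1/\log n)$, and $M\asymp K^2\nu^u$.

\medskip
\noindent\underline{\bf The estimator.} Let $b=(b_k)$ be the $K$-fold convolution of the uniform distribution on $\{0,\dots,N_0-1\}$. It is supported in $[0,N)$. For $-M_0\le j<M+M_0$ define
\[
U_j=\sum_kb_k\sin(k\xi)\,y(jN+k),\qquad V_j=\sum_kb_k\cos(k\xi)\,y(jN+k).
\]
We shall see that $U_j$ measures $q'$, while $V_j$ is almost pure noise. For $\kappa<1/2$ the $V_j$ are used to cancel the noise in $U_j$. In that case let $H$ be the convolution, on the circle, of $\operatorname{sign}(\sin\Phi)$ with the probability density proportional to
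\begin{equation}\label{jackson}
\left[\frac{\sin(13Dx)}{26D\sin(x/2)}\right]^{2K}.
\end{equation}
For $\kappa\ge1/2$ let $H=0$. In both cases $H$ is a real odd trigonometric polynomial of degree at most $M_0$, and $|H|\le1$. Thus $\ii H=\widehat a$ for a real sequence $(a_l)_{|l|\le M_0}$. Put
\begin{equation}\label{z}
z_j=\frac2\delta\Big(U_j+\sum_la_lV_{j+l}\Big),\qquad 1\le j\le M-2 .
\end{equation}
Define probability measures $\pi_j$ by
\[
\int v\,d\pi_j=\sum_k\frac{b_k}{\pi}\int_{-\pi}^{\pi}v(j\lambda+k\Delta+\delta\sin x)\cos^2x\,dx .
\]
Since $\delta\le\lambda$, they are admissible in Lemma \ref{lem:interp}. Use \eqref{plug} with
\begin{equation}\label{est2}
\widehat q(t)=\int_0^t(\mathcal P_{s-1}z)(x)\,dx,\qquad \widehat{q^{(l)}}=(\mathcal P_{s-1}z)^{(l-1)},\quad 1\le l\le r .
\end{equation}
If $\lambda>1$, take $\widehat f=0$ instead.

\section{Convergence rates and optimality.}

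No regular design is worse than the long-memory rate.

\begin{theorem}\label{th:regular}
Let Assumptions B.1, B.3 and B.4 hold, and fix $\mu\ge1$. For all large $n$ and every $\mu$-regular design, the estimator \eqref{plug}, \eqref{est1} satisfies $\sup_{\|f\|_{W^m}\le A}\EE\|\widehat f-f\|_T^2\le C\psi_n$.
\end{theorem}

The analysis of the example rests on two lemmas, in which $\alpha<\kappa<\kappa^*$.

\begin{lemma}\label{lem:noise}
The errors with spectral density \eqref{density} satisfy Assumptions B.1 and B.2 with the given $\alpha$ and $\kappa$.
\end{lemma}

\begin{lemma}\label{lem:bv}
For the errors \eqref{density}, the design \eqref{design}, $\|f\|_{W^m}\le A$ and all large $n$, the statistics \eqref{z} satisfy
\[
\Var z_j\le \frac{CK^4N_0}{\lambda^2P^2},\qquad \lambda\sum_j\Big(\EE z_j-\int q'\,d\pi_j\Big)^2\le CK^4\lambda^{2s-2}.
\]
\end{lemma}

\begin{theorem}\label{th:example}
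Let $0<\alpha<1$ and $\alpha<\kappa<\kappa^*$, and let Assumptions B.3 and B.4 hold. For the errors \eqref{density} and the $(1+o(1))$-regular designs \eqref{design}, the linear estimator \eqref{plug}, \eqref{est2} satisfies, for all large $n$,
\[
\sup_{\|f\|_{W^m}\le A}\EE\|\widehat f-f\|_T^2\le C\,T_n^{2m+2}(\log n)^C\,n^{-2mu}.
\]
\end{theorem}

Theorems \ref{th:lower}--\ref{th:example} and Lemma \ref{lem:noise} together give the following.

\begin{corollary}
Let $0<\alpha<1$, $\kappa>\alpha$ and $1\le T_n=n^{o(1)}$, and let Assumption B.3 hold.

{\rm (i)} The relation $R_n(\bt)\asymp\psi_n$ holds for all errors satisfying B.1--B.2 and all sequences of regular designs with bounded $\mu$ if and only if $\kappa\ge(1+\alpha^2)/2$.

{\rm (ii)} If $\kappa<(1+\alpha^2)/2$, then $R_n(\bt)\ge n^{-2mu-o(1)}$ for all such errors and all ordered designs. For the errors \eqref{density}, the minimax risk is $n^{-2mu+o(1)}$ on the designs \eqref{design} and $n^{-2m\alpha/(2s+\alpha)+o(1)}$ on the equispaced design.
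\end{corollary}

\begin{remark}{\rm
{\bf (i)} If $T_n^2/n^\alpha\to0$, then $\psi_n=o\big([T_n^2/n^\alpha]^{2m/(2s+1)}\big)$. So under B.1 the rate in Benhaddou~(2017) is improved on every regular design. For fractional Gaussian noise and fractional ARIMA$(0,d,0)$, Theorem \ref{th:lower} shows that no ordered design improves it further.

\noindent{\bf (ii)} For every $\alpha$, $u(\alpha,\kappa)\to1/(2s+1)$ as $\kappa\downarrow\alpha$. If $\alpha<1/2$, then $u=1/(2s+1)$ on the whole interval $\alpha<\kappa\le(4s\alpha+1)/(4s+2)$. Thus, for $T_n=n^{o(1)}$, the relation $\gamma(k)\sim c_\gamma k^{-\alpha}$ and B.2 support no lower bound over regular designs with an exponent worse than that of independent errors.

\noindent{\bf (iii)} The example describes a best case. Its design is tuned to the spectrum of the errors and to $m$, and no adaptivity is claimed. For $\kappa<\kappa^*$ we have determined neither the logarithmic factors nor the exact exponent when $T_n$ grows like a power of $n$.
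}\end{remark}

\section{Proofs.}

{\bf Proof of Lemma \ref{lem:kernel}.} By B.3,
\[
q^{(r)}=B_rf+g^{(r)}*f,\qquad q^{(s)}=B_rf^{(m)}+g^{(r)}*f^{(m)}+\sum_{l<m}f^{(l)}(0)\,g^{(s-1-l)} .
\]
Young's inequality and the bound $|f^{(l)}(0)|\le C\|f\|_{W^m}$ give (a).

By the Riemann--Lebesgue lemma, $z^r\tilde g(z)=B_r+\widetilde{g^{(r)}}(z)\to B_r$ as $|z|\to\infty$ with $\operatorname{Re}z\ge0$. Hence $1/[(1+z)^r\tilde g(z)]$ is bounded and analytic in the right half-plane. By the Paley--Wiener theorem it defines a bounded causal Fourier multiplier $\mathcal G$. If $q=g*f$, the Laplace transform of $\sum_l\binom rlq^{(l)}$ is $(1+z)^r\tilde g\tilde f$, which proves (b). In (c), the function $\sum_l\binom rlq^{(l)}$, extended by zero, lies in the Sobolev space of order $m$ on $\RR$, on which $\mathcal G$ is bounded. Laplace transforms show that $g*f=q$. $\Box$

\medskip
Assumption B.1 becomes weaker as $\kappa$ decreases, so in the proofs of Theorems \ref{th:lower} and \ref{th:equi} we may assume $\alpha<\kappa\le\kappa^*$. By \eqref{farima}, there is $c_0>0$ such that
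\begin{equation}\label{split}
F(d\omega)=c_0h_0(\omega)\,d\omega+F_1(d\omega),\qquad e_k:=\int e^{\ii k\omega}F_1(d\omega)=O\big((1+|k|)^{-\kappa}\big).
\end{equation}
Put
\[
p=\frac{1-\alpha}{1-\max(\kappa,1/2)},\qquad
\beta_n=\begin{cases}1,&\kappa>1/2,\\ \log n,&\kappa=1/2,\\ n^{1-2\kappa},&\kappa<1/2.\end{cases}
\]
Then $1<p\le2/(1+\alpha)<2$, and $p=2/(1+\alpha)$ when $\kappa=\kappa^*$.

Divide the circle $[-\pi,\pi)$ into $26n$ arcs $I$ of equal length $|I|$. Let $\omega_I$ be the midpoint of $I$, and let $x_I=\sup_{\omega\in I}|\omega|$. Call $I$ \emph{thin} if $F(I)<c_0x_I^{\alpha-1}|I|/4$. We first bound the amount of spectrum that can be missing, and then the information that can pass through it.

\begin{lemma}\label{lem:thin}
For $n\ge3$ and every $x>0$, the thin arcs with $x_I\le x$ have total length at most $C\beta_nx^p$.
\end{lemma}

\noindent{\bf Proof.} Let $\tau$ be the triangular probability density on $[-|I|/2,|I|/2]$. Its height is $2/|I|$, and $\tau_k=\int e^{\ii k\omega}\tau(\omega)\,d\omega$ satisfies $0\le\tau_k\le C\min(1,n^2/k^2)$. Since $h_0(\omega)\ge|\omega|^{\alpha-1}$,
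\[
\frac{2F(I)}{|I|}\ge\int\tau(\omega-\omega_I)F(d\omega)\ge c_0x_I^{\alpha-1}+\frac1{2\pi}\sum_ke_k\tau_ke^{-\ii k\omega_I}.
\]
If $I$ is thin and $x_I\le x$, the last term has modulus at least $c_0x^{\alpha-1}/2$. For any $L>0$, the indices with $1+|k|\le L$ contribute at most $CL^{1-\kappa}$ to it. Choose $L=c\,x^{-(1-\alpha)/(1-\kappa)}$ so that this is at most $c_0x^{\alpha-1}/4$. The contribution $S_I$ of the other indices then satisfies $|S_I|\ge c_0x^{\alpha-1}/4$.

The sum of $\tau_k$ over any residue class modulo $26n$ is bounded. The discrete Parseval identity, and the Cauchy--Schwarz inequality within each class, give
\[
\sum_{\text{all }I}|I|\,|S_I|^2\le C\sum_{1+|k|>L}(1+|k|)^{-2\kappa}\tau_k .
\]
The right side is at most $CL^{1-2\kappa}$ if $\kappa>1/2$, and at most $C\beta_n$ otherwise. The total length in question is at most $Cx^{2-2\alpha}$ times this bound, which is $C\beta_nx^p$ in each case. $\Box$

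\begin{lemma}\label{lem:eigen}
Let $n\ge3$, $1\le N\le n$ and $d\ge n/(2N)$ be integers. Let $X$ be a real $n\times d$ matrix whose columns satisfy $|\widehat X_j(\omega)|\le C\min(N,1/|\omega|)$ on $[-\pi,\pi]$. Then at least $d/2$ eigenvalues of $J=X^{\top}\Sigma_n^{-1}X$ are at most $C\mathcal I$, where
\[
\mathcal I=\min\big\{N,\ N^{2/p-1}\beta_n^{2/p}\big\}.
\]
\end{lemma}

\noindent{\bf Proof.} Let $d'=\lceil d/2\rceil$. Let $\Lambda_1\ge\dots\ge\Lambda_{d'}$ be the largest eigenvalues of $J$, with orthonormal eigenvectors $v_l$. It suffices to bound $\Lambda_{d'}$, which we may assume to be positive. Put
\[
w_l=(d\Lambda_l)^{-1/2}\Sigma_n^{-1}Xv_l,\qquad \bw(\omega)=(\widehat w_l(\omega))_{l\le d'} .
\]
The matrix $(w_l^\top\Sigma_nw_{l'})$ is $1/d$ times the identity. By B.2, the matrix with columns $w_l$ therefore has squared operator norm at most $1/(c_1d)$. Consequently, with $|\cdot|$ the Euclidean norm,
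\begin{equation}\label{three}
\int|\bw|^2dF\le1,\qquad \int|\bw|^2d\omega\le C,\qquad \sup_\omega|\bw|^2\le\frac n{c_1d}\le CN .
\end{equation}
The trigonometric polynomial
\[
\rho(\omega)=\sum_{k=0}^{N-1}e^{-k/N-\ii k\omega}=\frac{1-e^{-1-\ii N\omega}}{1-e^{-1/N-\ii\omega}}
\]
satisfies $|\rho(\omega)|\asymp(1/N+|\omega|)^{-1}$. By Bessel's inequality, $\sum_l|\widehat{Xv_l}|^2\le\sum_j|\widehat X_j|^2\le Cd|\rho|^2$. Now sum the identities $w_l^\top Xv_l=(\Lambda_l/d)^{1/2}$ over $l\le d'$ and apply Parseval's identity. This gives
\begin{equation}\label{key}
\Lambda_{d'}^{1/2}\le C\int|\rho\bw|\,d\omega .
\end{equation}
The Cauchy--Schwarz inequality and \eqref{three} already yield $\Lambda_{d'}\le CN$.

For the other bound, note that $\rho\bw$ is a vector-valued trigonometric polynomial of degree at most $2n$. Bernstein's inequality in $L^1$ states that $\int|(\rho\bw)'|\le2n\int|\rho\bw|$. It holds for vector values because M.~Riesz's interpolation formula writes the derivative as a combination of translates whose coefficients have absolute sum $2n$ (Zygmund~(1959), Chapter X, Section 3). On each arc,
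\[
\int_I|\rho\bw|\le|I|\inf_I|\rho\bw|+|I|\int_I|(\rho\bw)'| .
\]
Since $2n|I|\le1/2$, summation gives
\begin{equation}\label{arcs}
\int|\rho\bw|\,d\omega\le2\sum_I|I|\inf_I|\rho\bw| .
\end{equation}

On $I$ we have $|\rho|\le C(1/N+x_I)^{-1}$. By the Cauchy--Schwarz inequality and the first bound in \eqref{three}, the arcs that are not thin contribute to \eqref{arcs} at most
\[
C\Big(\sum_IF(I)\inf_I|\bw|^2\Big)^{1/2}\Big(\sum_I\frac{|I|\,x_I^{1-\alpha}}{(1/N+x_I)^2}\Big)^{1/2}
\le C\Big(\int_0^\pi\frac{dx}{(1/N+x)^{1+\alpha}}\Big)^{1/2}\le CN^{\alpha/2}.
\]
Let $x_0=(N\beta_n)^{-1/p}$. For $j\in\ZZ$, let $E_j$ be the union of the thin arcs with $2^{j-1}x_0<x_I\le2^jx_0$. By Lemma \ref{lem:thin}, $|E_j|\le C2^{jp}/N$. The last two bounds in \eqref{three} give
\[
\int_{E_j}|\rho\bw|\le\frac{C}{2^jx_0}\min\big\{N^{1/2}|E_j|,\ |E_j|^{1/2}\big\}\le\frac{C}{x_0N^{1/2}}\min\big\{2^{j(p-1)},\ 2^{j(p/2-1)}\big\}.
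\]
This is summable over $j\in\ZZ$, because $1<p<2$. By \eqref{key} and \eqref{arcs},
\[
\Lambda_{d'}\le C\big(N^\alpha+N^{2/p-1}\beta_n^{2/p}\big).
\]
The second term dominates, since $2/p-1\ge\alpha$. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:lower}.} Let $T'$ be $T$ or $1$. Divide $[0,T']$ into $M\le n$ cells of length $\lambda=T'/M\le1$, and put $N=\lceil n/M\rceil$. There is a set $\mathcal J$ of $d\ge M/2$ cells whose interiors contain at most $2N$ design points each. Fix a nonzero $\phi\in C_c^\infty(0,1)$ and let
\[
q_\theta(t)=\sum_{j\in\mathcal J}\theta_j\,\phi(t/\lambda-j),\qquad\theta\in\RR^{\mathcal J}.
\]
By Lemma \ref{lem:kernel}(c), $q_\theta=g*f_\theta$ with $\|f_\theta\|_{W^m}^2\le C\lambda^{1-2s}|\theta|^2$. Given an estimator $\widehat f$, define $\widehat\theta$ by projecting $(g*\widehat f)^{(r)}$ orthogonally in $L^2[0,T]$ onto the space of the $q_\theta^{(r)}$. By Lemma \ref{lem:kernel}(a),
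\begin{equation}\label{loss}
\|\widehat f-f_\theta\|_T^2\ge c\lambda^{1-2r}|\widehat\theta-\theta|^2 .
\end{equation}

Under $f_\theta$ the data have law $\mathcal N(X\theta,\sigma^2\Sigma_n)$, where $X_{ij}=\phi(t_i/\lambda-j)$. Each column of $X$ has at most $2N$ nonzero entries. Because the design is ordered, each column, extended by zero, has total variation at most $\int|\phi'|$. Hence $|\widehat X_j(\omega)|\le C\min(N,1/|\omega|)$. Lemma \ref{lem:eigen} provides at least $M/4$ orthonormal eigenvectors $v_l$ of $J$ with eigenvalues at most $C\mathcal I$.

Consider the cube $\theta=\eta\sum_l\pm v_l$, with $\eta^2=c\min(\lambda^{2s}/T',\,1/\mathcal I)$. For small $c$, all the functions $f_\theta$ lie in the Sobolev ball, and neighbouring vertices have Kullback divergence at most $1$. Assouad's lemma (Tsybakov~(2009), Theorem 2.12) gives $\max_\theta\EE|\widehat\theta-\theta|^2\ge cM\eta^2$. By \eqref{loss},
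\begin{equation}\label{general}
R_n(\bt)\ge c\min\big\{\lambda^{2m},\ T'\lambda^{-2r}/\mathcal I\big\}.
\end{equation}

For (i) we have $\kappa=\kappa^*>1/2$, so $\mathcal I=N^\alpha$. Take $T'=T$ and $M=\lceil T/\lambda_n\rceil$. The definition of $\lambda_n$ gives
\begin{equation}\label{N}
(n\lambda_n/T)^\alpha=T\lambda_n^{-2s}\to\infty .
\end{equation}
Thus $M\le n$ for large $n$, and both terms in \eqref{general} have order $\psi_n$.

For (ii) take $T'=1$ and $M=\lceil n^u\rceil$, so that $N\asymp n^{1-u}$. If $u=1/(2s+1)$, then $\mathcal I\le N\asymp n^{2su}$. Otherwise \eqref{balance} is an equality, which for $\kappa\ne1/2$ says that $N^{2/p-1}\beta_n^{2/p}\asymp n^{2su}$. For $\kappa=1/2$ there is an extra factor $(\log n)^{2/p}\le(\log n)^2$. In all cases \eqref{general} gives the claim. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:equi}.} We use the low-frequency part of the noise as a prior for the signal. If $\phi\in C_c^\infty(\RR)$, the Fourier coefficients of $\phi(N\omega)$ are $O(N^{-1}(1+|k|/N)^{-2})$. By \eqref{split}, $\int\phi(N\omega)\,dF_1=O(N^{-\kappa})$, and so
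\begin{equation}\label{limit}
N^\alpha\int\phi(N\omega)F(d\omega)\to c_0\int\phi(x)|x|^{\alpha-1}dx,\qquad N\to\infty .
\end{equation}

Let $\lambda=C_1\lambda_n$, with a large constant $C_1$, and let $N=n\lambda/T$. Let $Z$ be the smooth centered stationary Gaussian process on $\RR$ with covariance $\int\cos(N\omega t/\lambda)\chi(N\omega)F(d\omega)$ at lag $t$. Write $Z=Z_0+Z_1$, where $Z_1$ is the conditional expectation of $Z$ given $Z(0),\dots,Z^{(s-1)}(0)$. Then $Z_0$ is independent of $Z_1$, and $Z_0^{(j)}(0)=0$ for $j<s$. Since $Nt_i/\lambda=i$ and $\chi\le1$, the errors have the law of $Z_0(t_i)+\varepsilon_i'$, with $\varepsilon'$ Gaussian and independent of $Z_0$.

Multiply $\sigma Z_0$ by a smooth cutoff of fixed shape that equals $1$ on $[0,T]$ and $0$ beyond $T+1$. By Lemma \ref{lem:kernel}(c) the product is $g*f$ for a centered Gaussian random function $f$. By \eqref{limit} and \eqref{N}, for large $n$,
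\[
\EE\|f\|_{W^m}^2\le CT\lambda^{-2s}N^{-\alpha}=CC_1^{-2s-\alpha}.
\]
Let $(Z_0^*,f^*)$ be an independent copy of $(Z_0,f)$. Choose $C_1$ so large that the event $\Omega$ that $f$ and $f^*$ both lie in the Sobolev ball has probability at least $11/12$.

The data $\sigma(Z_0(t_i)+Z_0^*(t_i)+\varepsilon'_i)$ follow model \eqref{model} with parameter $f$ given $Z_0$, and with parameter $f^*$ given $Z_0^*$. For any estimator, $\|\widehat f-f\|_T^2+\|\widehat f-f^*\|_T^2\ge\frac12\|f-f^*\|_T^2$. Therefore
\[
R_n(\bt)\ge\tfrac14\EE\big[\|f-f^*\|_T^2;\,\Omega\big]\ge\tfrac18\EE\|f-f^*\|_T^2\ge c\int_0^T\EE Z_0^{(r)}(t)^2dt .
\]
The second step uses the Cauchy--Schwarz inequality on the complement of $\Omega$ and the Gaussian bound $\EE\|f-f^*\|_T^4\le3(\EE\|f-f^*\|_T^2)^2$. The third uses Lemma \ref{lem:kernel}(a).

For each $t$, the $s+1$ variables $Z_1^{(r)}(t+l\lambda)$, $0\le l\le s$, lie in a space of dimension at most $s$. Some combination of them with a unit coefficient vector $(\theta_l)$ vanishes. Hence
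\[
\sum_{l=0}^s\EE Z_0^{(r)}(t+l\lambda)^2\ge\Var\sum_l\theta_lZ^{(r)}(t+l\lambda)
=\lambda^{-2r}\int(N\omega)^{2r}|\widehat\theta(N\omega)|^2\chi(N\omega)F(d\omega).
\]
By \eqref{limit}, the last integral, multiplied by $N^\alpha$, converges to a positive definite quadratic form in $\theta$. So the right side is at least $c\lambda^{-2r}N^{-\alpha}$, uniformly in $t$. Integration over $0\le t\le T-s\lambda$ gives $R_n(\bt)\ge cT\lambda^{-2r}N^{-\alpha}\ge c\psi_n$. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:interp}.} For cell $j$ choose $k$ indices $j'\in[1,M-2]$, spaced four apart and within distance $4s$ of $j$. If $Q$ is a polynomial of degree less than $k$, each $\int Q\,d\pi_{j'}$ is the value of $Q$ at some point of $[(j'-1)\lambda,(j'+2)\lambda]$. These $k$ points are at least $\lambda$ apart. Lagrange's formula then gives, on cell $j$,
\[
|Q^{(l)}|\le C\lambda^{-l}\max_{j'}\Big|\int Q\,d\pi_{j'}\Big| .
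\]
In particular there is a unique such $Q$ with $\int Q\,d\pi_{j'}=z_{j'}$ for the chosen indices. This defines $\mathcal P_kz$ on cell $j$.

Apply the displayed bound to the difference between this polynomial and the Taylor polynomial of $v$ of degree $k-1$ at $j\lambda$. On the $C\lambda$-neighbourhood of the cell in $[0,T]$, the $l$th derivative of the Taylor remainder is at most $C\lambda^{k-l-1/2}$ times the $L^2$-norm of $v^{(k)}$ on that neighbourhood. The neighbourhoods have bounded overlap, and each $j'$ is used a bounded number of times. Squaring, integrating and summing over $j$ completes the proof. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:regular}.} By \eqref{mesh} and \eqref{N}, each $z_j$ is the mean of at least $cn\lambda/T$ consecutive observations. Thus $\EE z_j=\int q\,d\pi_j$ and, by B.1, $\Var z_j\le C(n\lambda/T)^{-\alpha}$. Lemmas \ref{lem:kernel} and \ref{lem:interp} bound the risk by $C\lambda^{-2r}[\lambda^{2s}+T(n\lambda/T)^{-\alpha}]$. Since $\lambda\asymp\lambda_n$, this is at most $C\psi_n$ by \eqref{N}. $\Box$

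\medskip\noindent
{\bf Proof of Lemma \ref{lem:noise}.} Assumption B.2 holds because $h\ge1$. In view of \eqref{farima}, B.1 follows if $\sum_\ell|G_\ell(k)|=O(k^{-\kappa})$, where
\[
G_\ell(k)=\int_0^\pi h_0\chi_\ell\,(1-\Theta_\ell)\,e^{\ii k\omega}d\omega,\qquad k\ge1 .
\]
Put $L_\ell=N_0$ if $\kappa\ge1/2$ and $L_\ell=DN$ otherwise. Each dyadic interval contains a bounded number of the $L_\ell$, and $0<\kappa<1$. It is therefore enough to prove
\begin{equation}\label{G}
|G_\ell(k)|\le CL_\ell^{-\kappa}\min(1,L_\ell/k).
\end{equation}
The function $h_0\chi_\ell$ is supported in an interval of length $8\pi/N_0$, and its supremum and total variation are at most $CP^{1-\alpha}$. By \eqref{balance},
\begin{equation}\label{P}
P^{1-\alpha}=\nu^{(1-\alpha)\zeta}\le\nu^{(1-\kappa)(1-u)+(1/2-\kappa)_+u}.
\end{equation}

If $\kappa\ge1/2$, then $|G_\ell(k)|\le CP^{1-\alpha}\min(1/N_0,1/k)$, and $P^{1-\alpha}\le N_0^{1-\kappa}$ by \eqref{P}. This is \eqref{G}.

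If $\kappa<1/2$, write $1-\Theta(x)=\sum_{l\ne0}\vartheta_le^{\ii lx}$, where $\sum_l|l\vartheta_l|<\infty$. We must bound $\int h_0\chi_\ell\,e^{\ii\varphi}d\omega$ for the phase $\varphi(\omega)=l\Phi(N\omega)+k\omega$. Van der Corput's lemma (Stein~(1993), Chapter VIII, Section 1) bounds such an integral over an interval by $C$ times the sum of the supremum and the variation of the amplitude, multiplied by either $(\inf|\varphi''|)^{-1/2}$ or, when $\varphi'$ is monotone, $(\inf|\varphi'|)^{-1}$.

The support of $\chi_\ell$ splits into $O(K)$ intervals on which $\varphi$ is quadratic with $|\varphi''|=2|l|DN^2$. So the integral is always at most
\[
\frac{CKP^{1-\alpha}}{N\sqrt D}=\frac{CP^{1-\alpha}}{N_0\sqrt D}.
\]
If $k\ge2\pi|l|DN$, then $|\varphi'|\ge k/2$ because $|\Phi'|\le\pi D$, and the integral is also at most $CKP^{1-\alpha}/k$. For every $k$ it is thus at most $C|l|P^{1-\alpha}(N_0\sqrt D)^{-1}\min(1,L_\ell/k)$. Finally, by \eqref{param} and \eqref{P},
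\[
N_0\sqrt D\,L_\ell^{-\kappa}\asymp K^{1-2\kappa}\nu^{(1-\kappa)(1-u)+(1/2-\kappa)u}\ge P^{1-\alpha}.
\]
Summation over $l$ gives \eqref{G}. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:bv}.} The window $b$ satisfies
\begin{equation}\label{window}
\sum_kb_k^2\le\frac1{N_0},\qquad\sum_k|b_{k+1}-b_k|\le\frac2{N_0},\qquad|\widehat b(\omega)|=\left|\frac{\sin(N_0\omega/2)}{N_0\sin(\omega/2)}\right|^K .
\end{equation}
In particular, $|\widehat b(\omega)|\le2^{-K}\le1/\nu$ whenever $\omega$ is at distance at least $2\pi/N_0$ from $2\pi\ZZ$.

\emph{Variance.} Let $w$ be the weights of $U_j+\sum_la_lV_{j+l}$, shifted by $jN$. Since $N\xi\in2\pi\ZZ$,
\begin{equation}\label{transfer}
2\ii\,\widehat w(\omega)=\widehat b(\omega-\xi)\big[1-H(N\omega)\big]-\widehat b(\omega+\xi)\big[1+H(N\omega)\big].
\end{equation}
By \eqref{window}, the constant term of $h$ contributes at most $C/N_0$ to $\int|\widehat w|^2h\,d\omega$. We claim that $|\widehat w(\omega)|\le C/\nu$ at every $\omega\in(0,\pi]$ where the bracket in \eqref{density} is nonzero.

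The second term in \eqref{transfer} is at most $2/\nu$ on $(0,\pi]$, and so is the first if $|\omega-\xi|\ge2\pi/N_0$. If $|\omega-\xi|<2\pi/N_0$, the bracket equals $\Theta_\ell(\omega)$. It is nonzero only if $\kappa<1/2$ and $\Phi(N\omega)\in(\pi/4,3\pi/4)+2\pi\ZZ$. Since $\Phi$ is $\pi D$-Lipschitz, $\sin\Phi$ is then positive within distance $1/(4D)$ of $N\omega$. The function \eqref{jackson} is at most $(4\pi/26)^{2K}\le\nu^{-2}$ for $1/(4D)\le|x|\le\pi$. It is the squared modulus of the Fourier transform of a probability vector with at most $26KD$ entries, so its integral is at least $2\pi/(26KD)$. Hence $|1-H(N\omega)|\le CKD\nu^{-2}\le C/\nu$, and the claim follows.

Since $h_0$ is integrable, $\int|\widehat w|^2h\,d\omega\le C/N_0+C/\nu^2\le C/N_0$. The variance bound now follows from $\delta=\lambda P/(2\pi K^2N_0)$.

\emph{Bias.} Let $0\le j<M$. Write $U_j(v)$ and $V_j(v)$ for the statistics computed from the noiseless values $v(t(k))$. By \eqref{window}, $\widehat b$ has a zero of order $K$ at $l\xi$ for $0<|l|<P$. For large $n$ we have $K,P>s$, and so
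\begin{equation}\label{annih}
\sum_kb_k\,k^{i}e^{\ii lk\xi}=0,\qquad0\le i<s,\quad0<|l|\le s .
\end{equation}
Let $Q$ be a polynomial of degree less than $s$. Then $Q(j\lambda+k\Delta+\delta\sin x)e^{\ii x}$ is a polynomial in $k$ of degree less than $s$, and a trigonometric polynomial in $x$ of degree at most $s$. By \eqref{annih}, when it is summed against $b_k$, evaluation at $x=k\xi$ may be replaced by averaging over $x$. For every $t$,
\[
\int_{-\pi}^\pi Q(t+\delta\sin x)\cos x\,dx=0,\qquad
\int_{-\pi}^\pi Q(t+\delta\sin x)\sin x\,dx=\delta\int_{-\pi}^\pi Q'(t+\delta\sin x)\cos^2x\,dx .
\]
Therefore $V_j(Q)=0$ and $(2/\delta)U_j(Q)=\int Q'\,d\pi_j$.

Take for $Q$ the Taylor polynomial of $q$ of degree $s-1$ at $j\lambda$, and put $R=q-Q$. On $\mathcal N_j=[(j-1)\lambda,(j+2)\lambda]\cap[0,T]$ we have $|R'|\le\eta_j$ and $|R|\le2\lambda\eta_j$, where $\eta_j=C\lambda^{s-3/2}\|q^{(s)}\|_{L^2(\mathcal N_j)}$. By \eqref{window}, the sequence $b_kR(t(jN+k))$ has total variation at most $C(\lambda/N_0+\Delta)\eta_j\le CK\Delta\eta_j$. The partial sums of $e^{\ii k\xi}$ are bounded by $C/\xi$, so summation by parts gives
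\[
|U_j(R)|+|V_j(R)|\le CK\Delta\eta_j/\xi=CK^2\delta\eta_j .
\]
It follows that
\[
\Big|\frac2\delta\EE U_j-\int q'\,d\pi_j\Big|\le CK^2\eta_j\quad(1\le j\le M-2),\qquad
\Big|\frac2\delta\EE V_j\Big|\le CK^2\eta_j\quad(0\le j<M).
\]
For $j<0$ and $j\ge M$ the signal is constant on block $j$, so $\EE V_j=0$ by \eqref{annih}. Convolution with $(a_l)$ is a contraction on $\ell^2$, because $|H|\le1$. Finally, $\lambda\sum_j\eta_j^2\le C\lambda^{2s-2}$ by Lemma \ref{lem:kernel}(a). These facts give the bias bound. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:example}.} Recall that $\lambda\asymp TK^{-2}\nu^{-u}$, $\nu\asymp n/K^4$ and $K\asymp\log n$. If $\lambda>1$, then $T\ge cn^u$, and the estimator $\widehat f=0$ satisfies the bound.

Let $\lambda\le1$. Since $q(0)=0$, we have $\|\widehat q-q\|_T\le T\|\mathcal P_{s-1}z-q'\|_T$. Apply Lemma \ref{lem:interp} with $v=q'$, $k=s-1$ and $l\le r-1$, together with Lemmas \ref{lem:kernel} and \ref{lem:bv}. This yields
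\[
\EE\|\widehat f-f\|_T^2\le CT^2K^4\Big(\lambda^{2m}+T\lambda^{-2r}\frac{N_0}{P^2}\Big).
\]
By \eqref{param}, $N_0/P^2\asymp K\nu^{1-u-2\zeta}=K\nu^{-2su}$. The right side is therefore at most $CT^{2m+2}K^C\nu^{-2mu}$, which proves the theorem. $\Box$

\end{document}
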